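\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title[Explicit Graphs as Weights]{Explicit Graphs as Weights in Estimates of Mizohata--Takeuchi Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $E$ be the Fourier extension operator of a smooth compact hypersurface $\Sigma\subset\R^d$, $d\ge2$. Mulherkar showed that a random union $w$ of about $R^{d-1}$ unit balls in $B_R$ gives mass $\lesssim_\epsilon R^\epsilon$ to every unit tube and satisfies $\int|Eg|^2w\lesssim_\epsilon R^\epsilon\|g\|_2^2$. We ask whether the balls can instead be laid along a graph. We give a formula for such a weight, the same for all $\Sigma$, for which both factors $R^\epsilon$ become powers of $\log R$. This graph is discontinuous and depends on $R$, and a vanishing proportion of the balls is removed. For the dilates of one fixed Lipschitz graph, we prove that the tube estimate is equivalent to the extension estimate for all $\Sigma$. We write down a $C^1$ graph that satisfies both, and show that no $C^{1,\alpha}$ graph does. The method also proves the local Mizohata--Takeuchi inequality for the dilates of every self-similar measure.
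\end{abstract}

\maketitle

\section{Introduction}

Fix $d\ge2$. Given a smooth compact hypersurface $\Sigma\subset\R^d$, possibly with boundary, write $\sigma$ for its surface measure and
\[
Eg(x)=\int_\Sigma e^{2\pi ix\cdot\omega}g(\omega)\,d\sigma(\omega).
\]
No curvature is assumed. Restriction estimates limit the volume of the set where $|Eg|$ is large. To learn about its geometry, one tests against a weight $w\ge0$ and studies
\[
Q_\Sigma(w)=\sup_{\|g\|_{L^2(\Sigma)}\le1}\int|Eg|^2w .
\]
Let $\T$ be the family of unit neighborhoods of lines. The following prediction has guided much of the subject.

\begin{conjecture}[Local Mizohata--Takeuchi]\label{conj}
If $w$ is supported in $B_R$, then
\[
Q_\Sigma(w)\lesssim_\epsilon R^\epsilon\sup_{T\in\T}w(T).
\]
\end{conjecture}

For strictly convex surfaces of nonvanishing curvature, Carbery, Iliopoulou and Wang \cite{CIW} proved this with an additional factor $R^{(d-1)/(d+1)}$. Cairo \cite{Cairo} showed that $R^\epsilon$ cannot be omitted, and Cairo and Zhang \cite{CZ} found a power loss on certain $C^k$ surfaces. The conjecture is now known to fail even for the sphere.

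\begin{theorem}[{\cite[Theorem 1.3]{six}}]\label{false}
Suppose that the second fundamental form of $\Sigma$ is nonzero somewhere. There is $a>0$ such that, for all large $R$, some weight $v$ supported in $B_R$ has integral at most $1$ on every line and satisfies $Q_\Sigma(v)\gtrsim R^a$.
\end{theorem}

It remains to understand which weights obey the inequality. The known cases include radial weights for the sphere \cite{BRV}, weights on a circle when $\Sigma=S^1$ \cite{BCSV}, neighborhoods of hypersurfaces transverse to all normals of $\Sigma$ \cite[Section 3]{CIW}, and planar sets of bounded complexity for uniformly convex curves \cite{HWZ}.

The inequality says most when $w$ is heavy but no tube is. Carbery \cite{Carbery} produced such weights at random, and Mulherkar proved the extension estimate for them.

\begin{theorem}[\cite{Mul}]\label{random}
Fix $\Sigma$. Cover $B_R$ by boundedly overlapping unit balls, keep each independently with probability $\sim1/R$, and let $w$ be the sum of the indicators of those kept. With probability at least $1/2$,
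\begin{itemize}
\item[(P1)] $Q_\Sigma(w)\lesssim_\epsilon R^\epsilon$;
\item[(P2)] $\sup_{T\in\T}w(T)\lesssim_\epsilon R^\epsilon$;
\item[(P3)] $\|w\|_1\sim R^{d-1}$.
\end{itemize}
\end{theorem}

A footnote in \cite{Mul} reports no known explicit weight satisfying even (P2) and (P3). In the plane, Demeter and Zhang \cite{DZ} list explicit examples with tube occupancy $O(R^{1/2})$. For each fixed $\epsilon$ they reach $R^\epsilon$ by iterating a configuration obtained from the probabilistic method.

\subsection{Graphs as Weights and Main Results}

The mass in (P3) is that of the unit neighborhood of a hypersurface of diameter $R$. This suggests a question that we have not seen raised. \emph{Can the random cloud in Theorem \ref{random} be replaced by a graph, and if so, exactly which graphs will do?} Smooth graphs fail, because waves can travel along their tangent lines. Our first result is that a suitably broken graph succeeds.

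\begin{theorem}[Main Theorem]\label{main}
For all large $R$, the explicit sum $w$ of indicators of unit balls defined in Section \ref{construction} is supported in $B_R$ and satisfies, with $C=C(d)$,
\begin{enumerate}
\item $Q_\Sigma(w)\lesssim_\Sigma(\log R)^C$ for every smooth compact hypersurface $\Sigma$;
\item $\sup_{T\in\T}w(T)\le(\log R)^C$;
\item $\|w\|_1\sim R^{d-1}$.
\end{enumerate}
\end{theorem}

The exponent $C$ is large, and we do not claim that it competes with random methods for a single $\Sigma$. What is gained is that the weight is given by a formula and does not depend on $\Sigma$. Its bounds also hold uniformly over families of variable coefficient operators for which the random weight loses a power of $R$ (Section \ref{comparison}).

Next we fix the graph and let only $R$ vary. For a compact set $\Gamma\subset\R^d$, let $w_R$ be the indicator of the unit neighborhood of $R\Gamma$. When we say that $\Gamma$ satisfies one of (P1)--(P3), we mean that $w_R$ does for all $R\ge1$, with constants independent of $R$. Graphs are taken over $[0,1]^{d-1}$. Every Lipschitz graph satisfies (P3).

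\begin{theorem}\label{criterion}
Let $\Gamma\subset\R^d$ be compact. If $\Gamma$ satisfies {\rm(P2)}, then it satisfies {\rm(P1)} for every smooth compact $\Sigma$. Conversely, if $\Gamma$ is a Lipschitz graph and satisfies {\rm(P1)} for $\Sigma=S^{d-1}$, then it satisfies {\rm(P2)}.
\end{theorem}

It matters that one set is used for all $R$. For general weights, (P2) and (P3) do not imply (P1); see Proposition \ref{onescale}. The next theorem gives a graph that meets the criterion, and shows how smooth such a graph can be.

\begin{theorem}\label{graph}
For $x\in\R^{d-1}$ put $\Lambda_j(x)=\sum_{i=1}^{d-1}j^{1-i}x_i$ and
\begin{equation}\label{f}
f(x)=\sum_{j=1}^\infty10^{-j}\,2^{-j^2}\arcsin\Big((1-4^{-j^4})\sin\big(2^{j^2}\Lambda_j(x)\big)\Big).
\end{equation}
\begin{enumerate}
\item The function $f$ is $C^1$. Its graph satisfies {\rm(P2)}, {\rm(P3)}, and {\rm(P1)} for every smooth compact $\Sigma$.
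\item For large $R$, every Lipschitz graph has $Q_{S^{d-1}}(w_R)\gtrsim\log R$, and every $C^{1,\alpha}$ graph with $0<\alpha\le1$ has $Q_{S^{d-1}}(w_R)\gtrsim R^{\alpha/(1+2\alpha)}$.
\end{enumerate}
\end{theorem}

The same hypersurface works for every Riemannian metric.

\begin{corollary}\label{eigen}
Let $M$ be a smooth closed Riemannian manifold of dimension $d$. Place the graph $\Gamma$ of \eqref{f} in $M$ by any smooth chart defined near $\Gamma$. If $-\Delta\phi=\lambda^2\phi$ with $\lambda\ge1$, then
\[
\|\phi\|_{L^2(\Gamma)}\lesssim_\epsilon\lambda^\epsilon\|\phi\|_{L^2(M)},
\]
with a constant depending also on $M$ and the chart.
\end{corollary}

For smooth hypersurfaces the corresponding factor is $\lambda^{1/4}$, or $\lambda^{1/6}$ in the curved case, and both exponents are attained on the round two-sphere \cite{Tataru,BGT}.

Finally, we obtain a new case of Conjecture \ref{conj} in which the tube occupancy may be large. A probability measure $\mu$ is \emph{self-similar} if $\mu=\sum_ip_i(f_i)_*\mu$ for finitely many contracting similarities $f_i$ and positive numbers $p_i$ of sum $1$. We impose no separation condition.

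\begin{theorem}\label{selfsimilar}
For every self-similar measure $\mu$ on $\R^d$, every smooth compact $\Sigma$, and all $R\ge1$,
\[
\int|Eg(Rx)|^2\,d\mu(x)\lesssim_{\epsilon,\mu,\Sigma}R^\epsilon\sup_{T\in\T}\mu(R^{-1}T)\,\|g\|_2^2 .
\]
\end{theorem}

\subsection{Construction of the Weight $w$}\label{construction}

Let $n$ be the largest integer with $n^n\le R/d$, and put $H=n^n\lfloor R/(dn^n)\rfloor$. For large $R$ we have
\[
n\le\log R,\qquad R/(2d)\le H\le R/d,\qquad 2R\le n^{n+2}.
\]
Write $\{t\}$ for the fractional part of $t$. For $x\in\R^{d-1}$ define
\[
L_j(x)=\sum_{i=1}^{d-1}(j/n)^{i-1}x_i,\qquad F(x)=\sum_{j=1}^nn^{j-1}\{n^{-j}L_j(x)\}.
\]
The $j$th term cuts the graph into parallel slats of width about $n^j$ and tilts each by an angle of about $1/n$. We discard the points that are too often near the edge of a slat. For $1\le k\le n$ let
\[
b_k(x)=\#\Big\{1\le j\le n:\ \dist\big(n^{-j}L_j(x),\Z\big)\le\frac{25d}{1+|j-k|}\Big\},
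\]
and set
\[
\cP=\Big\{(x,F(x)):\ x\in\{1,\dots,H\}^{d-1},\ \ 2^{b_k(x)}\le n^{350d}\text{ for all }1\le k\le n\Big\}.
\]
The weight is $w=\sum_{p\in\cP}\one_{B(p,1)}$. It is supported in $B_R$ because $0\le F\le2n^{n-1}$. Whether a given $x$ is used can be decided in time polynomial in $\log R$.

\subsection{Chains and Ideas Behind the Proof}

Let $0<\kappa\le1$. A finite set $\gamma\subset\R^d$ is a \emph{$\kappa$-chain} if there is a unit vector $u$ such that
\[
|z-(z\cdot u)u|\le\kappa|z\cdot u|\qquad\text{for all }z\in\gamma-\gamma .
\]
Thus $\gamma$ follows a curve that may turn at every scale, but only slightly. Write $N_\rho(Z)$ for the closed $\rho$-neighborhood of $Z$. For a finite measure $\nu$, let
\[
W_\kappa(\nu)=\sup\{\nu(N_1(\gamma)):\gamma\text{ is a $\kappa$-chain}\}.
\]
This quantity controls a large class of operators. Consider
\begin{equation}\label{op}
\cE_Rg(x)=\int_{\R^m}e^{iR\varphi(x/R,\xi)}a(x/R,\xi)g(\xi)\,d\xi ,
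\end{equation}
where $a\in C_c^\infty(\R^d\times\R^m)$, the phase $\varphi$ is real and smooth near $\supp a$, and $\partial_x\partial_\xi\varphi$ has rank at least $d-1$ there. On $B_{CR}$, the operator $E$ is a finite sum of such operators, with $\varphi=2\pi x\cdot\omega(\xi)$ for local parametrizations $\omega$ of $\Sigma$.

\begin{proposition}\label{chain}
There is $C=C(d,m)$ such that, for all $R\ge1$, $0<\kappa\le1$ and finite measures $\nu$,
\[
\int|\cE_Rg|^2\,d\nu\lesssim\kappa^{-C}\,W_\kappa(\nu)\,\|g\|_2^2 .
\]
The constant is uniform if the amplitudes are supported in a fixed compact set and, on a fixed neighborhood of it, finitely many derivatives of $a$ and $\varphi$ are bounded and the $(d-1)$st singular value of $\partial_x\partial_\xi\varphi$ is bounded below.
\end{proposition}

The rest of the work is geometric. The slats of $F$ rotate along a moment curve, so a given direction is nearly parallel to them at only boundedly many scales. At any other scale a chain can meet two slats only near their common edge, and the definition of $\cP$ makes this rare.

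Several ingredients are borrowed. The closest analytic precursor is the estimate for transverse ``flakes'' in \cite[Lemma 3.2]{CIW}, whose method also appeared in a talk of Guth. The wave packet induction used there should offer another route to Theorems \ref{criterion} and \ref{selfsimilar}; we use chains because they also give the logarithmic bound. Splitting a poset into antichains is Mirsky's argument \cite{Mirsky}, and cone orders were used to cover sets by Lipschitz graphs by Alberti, Cs\"ornyei and Preiss \cite{ACP}. Straightening a Lipschitz curve one scale at a time follows Guth \cite{Guth}. The function $F$ is a Venetian blind construction, related in the plane by duality to Keich's Kakeya set \cite{Keich}, and \eqref{f} is a smoothed series of Takagi type. The lower bound $\log R$ in Theorem \ref{graph} is the analogue of the bound for tubes in \cite[Proposition 5.1]{DZ}.

\subsection{Organization of the Paper}
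\begin{itemize}
\item Section \ref{s:chain} proves Proposition \ref{chain}, and Section \ref{s:main} deduces the Main Theorem.
\item Section \ref{s:fixed} proves Theorems \ref{criterion} and \ref{selfsimilar}.
\item Section \ref{s:graph} proves Theorem \ref{graph} and Corollary \ref{eigen}.
\item Section \ref{comparison} compares our weights with random ones.
\item The appendix contains three standard lemmas.
\end{itemize}

\medskip
\noindent\textbf{Notation.}
\begin{itemize}
\item Implicit constants, and the letters $C,c$, may depend on $d$, on the operator, and on a fixed set or measure under discussion. They never depend on $R$. A bound with $\lesssim_\epsilon$ is asserted for every $\epsilon>0$.
\item $M_Y(\rho)$ is the supremum, over lines $\ell$, of the least number of balls of radius $\rho$ needed to cover $Y\cap N_\rho(\ell)$.
\item We often use that $N_{C\rho}(Z)$ is covered by $O_C(1)$ translates of $N_\rho(Z)$.
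\end{itemize}

\section{Proof of Proposition \ref{chain}}\label{s:chain}

Let $c>0$ be small. A partition of unity writes $a$ as a sum of $O(\kappa^{-d-m})$ amplitudes. Each is supported in a ball of radius $c\kappa$ centered in $\supp a$, and has derivatives of order $k$ of size $O(\kappa^{-k})$. By the triangle inequality it suffices to treat one of them. We again call it $a$, and we call its operator $\cE$.

Let $A:\R^d\to\R^m$ be the mixed Hessian of $\varphi$ at the center of the ball. Let $u$ be a unit eigenvector for the least eigenvalue of $A^tA$, and write $z^\perp=z-(z\cdot u)u$. The rank condition gives $|Az|\ge c_0|z^\perp|$. Declare $x\prec y$ if $x\ne y$ and
\[
|(y-x)^\perp|\le\kappa\,(y-x)\cdot u .
\]
This is a strict partial order, since the cone is convex and contains no line. Its finite totally ordered subsets are $\kappa$-chains.

\begin{lemma}\label{anti}
If $S$ is a finite $d^{-1/2}$-separated antichain, then $\sum_{x\in S}|\cE g(x)|^2\lesssim\kappa^{-2d}\|g\|_2^2$.
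\end{lemma}

\begin{proof}
The best constant is the norm of the matrix
\[
K(x,y)=\int e^{iR[\varphi(x/R,\xi)-\varphi(y/R,\xi)]}a(x/R,\xi)\overline{a(y/R,\xi)}\,d\xi,\qquad x,y\in S.
\]
Let $z=x-y\ne0$. Since $x$ and $y$ are incomparable, $|z^\perp|\ge\kappa|z|/2$. Write the phase as $|z|\Phi(\xi)$. On the support of the integrand, the fundamental theorem of calculus shows that the derivatives of $\Phi$ are $O(1)$ and that $\nabla\Phi=Az/|z|+O(c\kappa)$. Hence $|\nabla\Phi|\gtrsim\kappa$ if $c$ is small. The derivatives of order $k$ of $\nabla\Phi/|\nabla\Phi|^2$ are then $O(\kappa^{-1-k})$, so each integration by parts gains a factor $(\kappa^2|z|)^{-1}$. We obtain
\[
|K(x,y)|\lesssim(1+\kappa^2|x-y|)^{-d-1}.
\]
The row sums of $|K|$ are $O(\kappa^{-2d})$, and Schur's test applies.
\end{proof}

Tile $\R^d$ by half-open cubes $q$ of diameter $1$. They fall into $2^d$ families, each consisting of $d^{-1/2}$-separated cubes, and we may assume that $\nu$ lives on one family. Fix $g$ and choose $x_q\in\overline q$ maximizing $|\cE g|$. We keep only the finitely many cubes with $\cE g(x_q)\neq0$.

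Give $x_q$ the mass $\nu(q)$. Let $h_q$ be the largest mass of a totally ordered set of these points whose top element is $x_q$. Then $\nu(q)\le h_q\le W_\kappa(\nu)$. If $x_q\prec x_{q'}$, then $h_q\le h_{q'}-\nu(q')$. It follows that each set
\[
S_t=\{x_q:\ h_q-\nu(q)<t\le h_q\}
\]
is an antichain. By Lemma \ref{anti},
\[
\int|\cE g|^2d\nu\le\sum_q\nu(q)|\cE g(x_q)|^2=\int_0^{W_\kappa(\nu)}\sum_{x\in S_t}|\cE g(x)|^2\,dt\lesssim\kappa^{-2d}\,W_\kappa(\nu)\|g\|_2^2 .
\]
This proves the proposition. \qed

\section{Proof of the Main Theorem}\label{s:main}

We use the notation of Section \ref{construction}, with $n$ large in terms of $d$.

\begin{lemma}\label{mass}
We have $\#\cP\ge(1-1/n)H^{d-1}$.
\end{lemma}

\begin{proof}
Fix $k$ and all coordinates of $x$ except $x_1$. Let $x_1$ be uniform in $\{1,\dots,H\}$, and hence uniform modulo $n^n$. Put $\epsilon_j=25d/(1+|j-k|)\ge1/n$. The event $\dist(n^{-j}L_j(x),\Z)\le\epsilon_j$ depends only on $x_1$ modulo $n^j$. Given $x_1$ modulo $n^{j-1}$, the number $n^{-j}L_j(x)$ is uniform on $n$ equally spaced points of $\R/\Z$. So the event has conditional probability at most $2\epsilon_j+1/n\le3\epsilon_j$, and
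\[
\mathbb E\,2^{b_k(x)}\le\prod_{j=1}^n(1+3\epsilon_j)\le e^{150d(1+\log n)}\le n^{300d}.
\]
By Markov's inequality and a sum over $k$, the proportion discarded is at most $n^{1-50d}$.
\end{proof}

\begin{lemma}\label{short}
Let $\kappa=n^{-2d}$. Every $\kappa$-chain $\gamma\subset\cP$ has at most $n^C$ points.
\end{lemma}

\begin{proof}
Let $(v,s)\in\R^{d-1}\times\R$ be the unit vector attached to $\gamma$. For integers $0\le k\le n$ put
\[
S(k)=\frac1n\sum_{k<j\le n}L_j(v)-s .
\]
This agrees with a polynomial of degree at most $d-1$, which we also call $S$. We have $S(n)=-s$ and $L_k(v)=n(S(k-1)-S(k))$. Solving the equations with $k=1,\dots,d-1$ for $v$ shows that $\max_{0\le k\le n}|S(k)|\gtrsim n^{1-d}$.

Let $D_k$ be the distance from $k$ to the complex roots of $S$, with $D_k=\infty$ if there are none. Call $k\in\{1,\dots,n\}$ \emph{regular} if $D_k\ge20d$. All but $O(1)$ indices are regular. For regular $k$, factoring $S$ gives $|S(k')|\le(n+1)^{d-1}|S(k)|$ for $0\le k'\le n$, and also $|S(k-1)/S(k)-1|\le(1+1/D_k)^{d-1}-1$. As $n$ is large, it follows that
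\begin{equation}\label{regular}
|S(k)|\ge4\sqrt d\,\kappa,\qquad\Big|\frac{S(k-1)}{S(k)}-1\Big|\le\frac{2d}{D_k}.
\end{equation}

For $0\le k\le n$, place two points of $\gamma$ in the same \emph{$k$-class} if the integers $\lfloor n^{-j}L_j(x)\rfloor$ agree for all $k<j\le n$. The classes form a tree whose root is the $n$-class $\gamma$. We attach the points of each $0$-class to it as leaves.

Let $(x,F(x))$ and $(y,F(y))$ lie in one $k$-class, with $k$ regular. Their difference is $t(v,s)+z$ with $|z|\le\kappa|t|$. By the definition of $F$,
\[
\Big|F(x)-F(y)-\frac1n\sum_{k<j\le n}L_j(x-y)\Big|\le2n^{k-1}.
\]
Each $L_j$ has norm at most $\sqrt d$, so $|tS(k)|\le2n^{k-1}+2\sqrt d\,\kappa|t|$. Now \eqref{regular} yields
\begin{equation}\label{t}
|t|\le\frac{4n^{k-1}}{|S(k)|},
\end{equation}
and therefore
\begin{equation}\label{eta}
n^{-k}|L_k(x-y)|\le n^{-k}|t|\big(n|S(k-1)-S(k)|+\sqrt d\,\kappa\big)\le\eta_k:=\frac{8d}{D_k}+\frac1n<1.
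\end{equation}

\emph{Regular levels.} By \eqref{eta}, a $k$-class with $k$ regular has at most two children. If it has two, then all its points satisfy $\dist(n^{-k}L_k(x),\Z)\le\eta_k$.

Let $\mathcal K$ consist of $1$ and, for each root of $S$, one element of $\{1,\dots,n\}$ nearest to that root. Then $\#\mathcal K\le d$. For each regular $k$, some $k'\in\mathcal K$ has $1+|k-k'|\le\min(3D_k,n)$, and so
\[
\eta_k\le\frac{25d}{1+|k-k'|}.
\]
Thus every regular level at which the branch to $(x,F(x))$ splits is counted by $b_{k'}(x)$ for some $k'\in\mathcal K$. Along this branch, the product of the numbers of children at regular levels is at most
\[
\prod_{k'\in\mathcal K}2^{b_{k'}(x)}\le n^{350d^2}.
\]

\emph{Other levels.} Every $k$-class has diameter at most $n^{k+C}$. Indeed, either some index between $k+1$ and $k+O(1)$ is regular, and \eqref{t} applies with that index, or $k\ge n-O(1)$, and we use $2R\le n^{n+2}$. So a $k$-class has at most $n^C$ children. This includes $k=0$, because $\cP$ is $1$-separated.

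There are $O(1)$ levels of the second kind. Lemma \ref{tree} now bounds the number of leaves by $n^C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{mass} gives (3). Let $\gamma$ be any $(\kappa/2)$-chain. A maximal $(40/\kappa)$-separated subset of $\cP\cap N_2(\gamma)$ is a $\kappa$-chain. Lemma \ref{short} gives $\#(\cP\cap N_2(\gamma))\lesssim\kappa^{-d}n^C$, and hence
\begin{equation}\label{width}
W_{\kappa/2}(w)\le n^{C}\le(\log R)^C .
\end{equation}
Finite subsets of a line are chains, so (2) follows. Since $\kappa^{-1}\le(\log R)^{2d}$, Proposition \ref{chain} gives (1).
\end{proof}

\begin{remark}
The functional $W_\kappa$ is subadditive and invariant under translation. For $0\le\lambda<1$, a sum of $\lfloor R^\lambda\rfloor$ consecutive vertical integer translates of $w$ therefore has mass $\sim R^{d-1+\lambda}$ and satisfies (1) and (2) with $R^\lambda(\log R)^C$. This is an explicit counterpart of the denser weights in \cite{Mul}.
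\end{remark}

\section{Proofs of Theorems \ref{criterion} and \ref{selfsimilar}}\label{s:fixed}

Both proofs rest on the following observation. If $\gamma$ is a $\kappa$-chain and $B$ is a ball of radius $r$, then
\begin{equation}\label{straight}
\gamma\cap B\subset N_{2\kappa r}(\ell)\quad\text{for some line }\ell .
\end{equation}
One takes the line in the direction of the chain through any point of $\gamma\cap B$.

\subsection{Dilates of a Compact Set}

\begin{proposition}\label{allscales}
Let $R,A\ge3$, and let $Y\subset B_{CR}$ satisfy $M_Y(\rho)\le A$ for all $\rho\ge1$. If $\nu$ is a measure on $Y$ giving mass $O(1)$ to each unit ball, then
\[
\int|\cE_Rg|^2\,d\nu\lesssim A\exp\big(C\sqrt{\log A\,\log R}\,\big)\|g\|_2^2 .
\]
\end{proposition}

\begin{proof}
Let $K\ge2$ and $\kappa=1/(8K)$. Take a $\kappa$-chain $\gamma$ and put $Z=Y\cap N_1(\gamma)$. Let $B$ be a ball of radius $K\rho$, where $\rho\ge2$. Applying \eqref{straight} to the doubled ball gives
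\[
Z\cap B\subset N_{1+\rho/2}(\ell)\subset N_\rho(\ell).
\]
So $Z\cap B$ is covered by at most $A$ balls of radius $\rho$.

Put $k=\lceil\log R/\log K\rceil$. Start with $O(1)$ balls of radius $2K^k$ covering $Y$, and repeat this step $k$ times. It covers $Z$ by $O(A^k)$ balls of radius $2$. Hence $W_\kappa(\nu)\lesssim A^k$, and Proposition \ref{chain} gives the constant $K^CA^{1+\log R/\log K}$. Choose $\log K=\sqrt{\log A\,\log R}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
Put $Y_R=N_1(R\Gamma)$. Comparing coverings with maximal separated sets gives
\begin{equation}\label{compare}
\sup_{T\in\T}w_R(T)\sim M_\Gamma(1/R),\qquad M_{Y_R}(\rho)\lesssim M_\Gamma(\rho/R)\quad(\rho\ge1).
\end{equation}
Suppose that $\Gamma$ satisfies (P2). For any $\eta>0$, Proposition \ref{allscales} applies to $Y_R$ with $A=C_\eta R^\eta$. Taking $\eta$ small in terms of $\epsilon$ gives (P1).

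Conversely, let $\Gamma$ be a Lipschitz graph and put $\delta=R^{-1/2}$. Suppose that $\Gamma\cap N_\delta(\ell)$ contains $k$ points that are $\delta$-separated. A ball of radius $R^{1/2}$ centered on $R\Gamma$ has $w_R$-mass $\gtrsim R^{(d-1)/2}$. Therefore
\[
w_R\big(N_{2R^{1/2}}(R\ell)\big)\gtrsim kR^{(d-1)/2}.
\]
Lemma \ref{knapp} with $r=R$ gives $k\lesssim Q_{S^{d-1}}(w_R)$. So (P1) for the sphere implies $M_\Gamma(R^{-1/2})\lesssim_\epsilon R^\epsilon$ for all $R$, which is (P2) by \eqref{compare}.
\end{proof}

\subsection{Self-Similar Measures}

\begin{proof}[Proof of Theorem \ref{selfsimilar}]
Let $X(\delta)$ be the supremum of $\mu(N_\delta(Z))$ over lines $Z$, and let $X_\kappa(\delta)$ be the supremum over $\kappa$-chains $Z$.

Let $0<\delta,\delta'\le1$. Iterating the defining identity, we can write $\mu=\sum_Ip_I(f_I)_*\mu$, where the $f_I$ are similarities of ratio $\sim\delta$. Each piece whose support meets $N_{\delta\delta'}(Z)$ is supported in $N_{C\delta}(Z)$. Consequently
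\[
\mu(N_{\delta\delta'}(Z))\le\mu(N_{C\delta}(Z))\,\max_I\mu\big(N_{C\delta'}(f_I^{-1}Z)\big).
\]
Similarities preserve both lines and $\kappa$-chains. So there is $C_1\ge1$, independent of $\kappa$, such that $C_1X$ and $C_1X_\kappa$ are submultiplicative on $(0,1]$. As $\mu$ has compact support, \eqref{straight} gives $X_\kappa(\kappa)\le C_2X(\kappa)$, with $C_2$ also independent of $\kappa$.

Define
\[
\beta=\sup_{0<\delta<1}\frac{\log(C_1X(\delta))}{\log\delta}.
\]
Submultiplicativity and the trivial bound $X(\delta)\gtrsim\delta^{d-1}$ show that $\beta\le d-1$. By definition, $C_1X(\delta)\ge\delta^\beta$ for all $\delta<1$.

Choose $\delta_0<1$ with $C_1X(\delta_0)\le\delta_0^{\beta-\epsilon}$, and let $\kappa$ be a sufficiently high power of $\delta_0$. Then
\[
C_1X_\kappa(\kappa)\le C_2\kappa^{\beta-\epsilon}\le\kappa^{\beta-2\epsilon}.
\]
It follows that $X_\kappa(\kappa^j)\le\kappa^{j(\beta-2\epsilon)}$ for all $j\ge0$, and so
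\[
X_\kappa(1/R)\lesssim_\epsilon R^{2\epsilon-\beta}\lesssim R^{2\epsilon}X(1/R).
\]
The image $\nu$ of $\mu$ under $x\mapsto Rx$ has $W_\kappa(\nu)=X_\kappa(1/R)$. Since $\kappa$ does not depend on $R$, Proposition \ref{chain} finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{graph}}\label{s:graph}

\subsection{The Explicit Graph}

Put $\theta_j=10^{-j}$, $\rho_j=2^{-j^2}$ and $\psi_r(t)=\arcsin(r\sin t)$. For $0<r<1$ the function $\psi_r$ is smooth, and
\[
\psi_r'(t)=\frac{r\cos t}{\sqrt{1-r^2+r^2\cos^2t}}.
\]
Thus $|\psi_r'|\le1$, and $\psi_r'$ has variation at most $4$ on each period. In particular the gradients in \eqref{f} are uniformly summable, so $f\in C^1$. The function $\psi_1$ is a triangle wave with slopes $\pm1$, and $|\psi_r-\psi_1|\lesssim\sqrt{1-r}$.

\begin{proposition}\label{lines}
The graph $\Gamma$ of $f$ satisfies $M_\Gamma(\rho_n)\le n^{Cn}$ for all large $n$.
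\end{proposition}

Since $\rho_{n-1}/\rho_n\le4^n$, this gives $M_\Gamma(\delta)\le n^{Cn}$ for $\rho_n\le\delta\le\rho_{n-1}$, with a larger $C$. Hence $M_\Gamma(\delta)\lesssim_\epsilon\delta^{-\epsilon}$. Part (1) of Theorem \ref{graph} then follows from \eqref{compare} and Theorem \ref{criterion}.

\begin{proof}
If a line $\ell$ has slope greater than $2\|\nabla f\|_\infty+1$, then $\Gamma\cap N_{\rho_n}(\ell)$ has diameter $O(\rho_n)$. Any other line has the form $t\mapsto(x_0+tv,st+y_0)$ with $|v|=1$ and $|s|\lesssim1$. If its point with parameter $t$ is within $\rho_n$ of $\Gamma$, then $t$ lies in a fixed interval $I$ of length $O(1)$, and $|f(x_0+tv)-st-y_0|\lesssim\rho_n$. Cut this range of values into $O(10^n)$ parts. It then suffices, for each $y\in\R$, to cover
\[
Z=\{t\in I:\ |f(x_0+tv)-st-y|\le\theta_n\rho_n\}
\]
by $n^{Cn}$ intervals of length at most $\rho_n$.

\emph{Removing the smoothing.} Let $J=\lceil\sqrt n\,\rceil$. Let $h_J(t)$ be the sum of the first $J$ terms of $f(x_0+tv)$, minus $st+y$. For $j>J$ put
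\[
u_j(t)=\theta_j\rho_j\,\psi_1\big(\Lambda_j(x_0+tv)/\rho_j\big),\qquad h_j=h_{j-1}+u_j .
\]
For these $j$ we have $j^4\ge n^2+4n$, so $2^{-j^4}\le\theta_n\rho_n$. Replacing all terms with $j>J$ by the $u_j$ thus changes the sum by $O(\theta_n\rho_n)$. Hence
\begin{equation}\label{small}
|h_j|\lesssim\theta_{j+1}\rho_{j+1}\quad\text{on }Z,\qquad J\le j<n.
\end{equation}
The function $u_j$ has slopes $\pm a_j$, where $a_j=\theta_j|\Lambda_j(v)|$. Its corners are $\gtrsim\rho_j$ apart.

\emph{The slopes.} We have $\Lambda_j(v)=j^{2-d}P(j)$, where
\[
P(z)=\sum_{i=1}^{d-1}v_iz^{d-1-i}=c_P\prod_l(z-z_l).
\]
Call $j$ \emph{regular} if $|j-z_l|\ge2d$ for every $l$. All but $O(1)$ indices are regular, and for these
\begin{equation}\label{slopes}
a_{j+1}\le a_j/5,\qquad a_j\ge\theta_j(j+2)^{-2d}.
\end{equation}
The first bound holds because $|P(j+1)/P(j)|\le(1+1/(2d))^{d}\le2$. The second follows from $1=|v|\le|c_P|\prod_l(1+|z_l|)$ and $1+|z_l|\le(j+2)|j-z_l|$. Put $\tau=\theta_n(n+2)^{-2d}/8$, so that $\tau\le a_j/8$ for regular $j\le n$.

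\emph{A tree of intervals.} We cover $Z$ by intervals in generations $j=J,\dots,n$. An interval of generation $j$ has length at most $\rho_j$, and carries a label $S_j$ such that $|h_j'-S_j|\le\tau$ in its interior. The continuous function $h_J'$ has variation $O(2^{J^2})$ on $I$. So $C^n$ intervals suffice in generation $J$.

Let $I'$ be an interval of generation $j<n$. Its children are subintervals covering $Z\cap I'$, of length at most $\rho_{j+1}$, on which $u_{j+1}$ is linear. Their labels are $S_j\pm a_{j+1}$, according to the slope of $u_{j+1}$. We can always manage with $O(\rho_j/\rho_{j+1})=O(4^n)$ children.

Call $I'$ \emph{transverse} if $j+1$ is regular and $|S_j|\ge a_{j+1}/4$. In that case $h_j$ is monotone on $I'$, with $|h_j'|\ge a_{j+1}/8$. By \eqref{small} and \eqref{slopes}, the set $Z\cap I'$ then has diameter $O(n^{2d}\rho_{j+1})$, and we use only $O(n^{2d})$ children.

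Follow a branch of the tree. Suppose that $j<k$, that $j+1,\dots,k+1$ are all regular, and that $|S_j|<a_{j+1}/4$. By \eqref{slopes},
\[
|S_k|\ge a_{j+1}\Big(1-\frac14-\sum_{i\ge1}5^{-i}\Big)=\frac{a_{j+1}}2\ge\frac{a_{k+1}}4 .
\]
So each run of regular indices contributes at most one interval that is not transverse. The whole branch therefore contains $O(1)$ such intervals. By Lemma \ref{tree}, generation $n$ has at most
\[
C^n\,(Cn^{2d})^n\,(C4^n)^{O(1)}\le n^{Cn}
\]
members.
\end{proof}

\subsection{Lower Bounds}

We prove part (2) of Theorem \ref{graph}. Let $\Sigma=S^{d-1}$, let $\Gamma$ be a Lipschitz graph, and put $Y=N_1(R\Gamma)$. The operator $U=\one_YE$ satisfies $\|U\|^2=Q_\Sigma(w_R)$ and $\|U\|_{HS}^2=\sigma(\Sigma)|Y|$. Hence
\[
\iint_{Y\times Y}|\widehat\sigma(x-y)|^2\,dx\,dy=\|UU^*\|_{HS}^2\lesssim Q_\Sigma(w_R)\,|Y| .
\]
Recall that
\[
\widehat\sigma(z)=2|z|^{-\frac{d-1}2}\cos\big(2\pi|z|-\tfrac{\pi(d-1)}4\big)+O\big(|z|^{-\frac{d+1}2}\big).
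\]
So the integral of $|\widehat\sigma(x-\cdot)|^2$ over a unit ball at distance $r\ge C$ from $x$ is $\gtrsim r^{1-d}$. The set $Y$ contains the boundedly overlapping unit balls centered at the points of $R\Gamma$ above $\Z^{d-1}$. Summing over them gives $\int_Y|\widehat\sigma(x-y)|^2dy\gtrsim\log R$ for each $x\in Y$. Thus $Q_\Sigma(w_R)\gtrsim\log R$.

Now let $\Gamma$ be a $C^{1,\alpha}$ graph and put $r=R^{2\alpha/(1+2\alpha)}$. Within distance $r$ of its central point, $R\Gamma$ deviates from its tangent plane by $O(r^{1+\alpha}R^{-\alpha})=O(r^{1/2})$. A tangent tube of length $Cr$ and radius $Cr^{1/2}$ therefore has $w_R$-mass $\gtrsim r\cdot r^{(d-2)/2}$. Lemma \ref{knapp} gives $Q_\Sigma(w_R)\gtrsim r^{1/2}$, as required. \qed

\subsection{Eigenfunctions}

\begin{proof}[Proof of Corollary \ref{eigen}]
We use Sogge's reproducing formula (\cite[Lemma 5.1.3]{Sogge}; see also \cite[Theorem 4]{BGT}). Uniformly in $x\in M$,
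\[
\phi(x)=\lambda^{\frac{d-1}2}\int_Me^{-i\lambda\dist(x,y)}a_\lambda(x,y)\phi(y)\,dy+O(\|\phi\|_{L^2(M)}).
\]
Here the $a_\lambda$ are bounded in $C^\infty$. They are supported where $c_1\le\dist(x,y)\le c_2$, with $c_1>0$ and $c_2$ below the injectivity radius. On this set the mixed Hessian of the distance has rank $d-1$.

Use the given chart in $x$ and a finite partition of unity in $y$. After dilating $x$ by $\lambda$, the integral is a finite sum of operators \eqref{op} with $R=\lambda$ and $m=d$. Let $\nu$ be surface measure on $\lambda\Gamma$. The Jacobian of the dilation cancels the factor $\lambda^{d-1}$, so it suffices to bound $\int|\cE_\lambda g|^2d\nu$. As in the proof of Theorem \ref{criterion}, Propositions \ref{allscales} and \ref{lines} bound this by $C_\epsilon\lambda^\epsilon\|g\|_2^2$.
\end{proof}

\section{Comparison with the Random Weight Model}\label{comparison}

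The random weight of Theorem \ref{random} does not owe (P1) to the mechanism above, since it contains long chains. In fact it can be defeated by bending the coordinates. Fix an amplitude $a$ equal to $1$ on $B_1\times B_1\subset\R^d\times\R^{d-1}$, and consider the operators \eqref{op} with phases
\begin{equation}\label{bent}
\varphi(x,\xi)=(x'-\zeta(x_d))\cdot\xi,\qquad\zeta\in C^\infty(\R,\R^{d-1}),\quad\|\zeta\|_{C^k}\le1 .
\end{equation}
If $k$ is large in terms of $d$, then \eqref{width} and Proposition \ref{chain} give $\int|\cE_Rg|^2w\lesssim(\log R)^C\|g\|_2^2$ for the weight of Theorem \ref{main}, uniformly in $\zeta$.

\begin{proposition}
Fix $k\ge1$ and let $w$ be the random weight of Theorem \ref{random}. With probability tending to $1$, there are a phase \eqref{bent} and $g\neq0$ with $\int|\cE_Rg|^2w\gtrsim R^{1/(k+3)}\|g\|_2^2$.
\end{proposition}

\begin{proof}
Let $K=\lceil R^{1/(k+3)}\rceil$. For $0\le i<K$ consider the cylinder
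\[
|x'|\le RK^{-k-1},\qquad\frac{2iR}{5K}\le x_d\le\frac{(2i+1)R}{5K}.
\]
Its volume is $\gtrsim R^{1+1/(k+3)}$. So with probability tending to $1$, every cylinder contains the center of a chosen ball. Using disjoint bumps of width $\sim1/K$ and height at most $K^{-k-1}$, we find $\zeta$ with $\|\zeta\|_{C^k}=O_k(1/K)$ such that the curve $x'=R\zeta(x_d/R)$ passes through one center in each cylinder. If $g$ is the indicator of a small fixed ball about $0$, then $|\cE_Rg|\gtrsim1$ on these $K$ unit balls.
\end{proof}

Random selection also shows that the hypothesis of Proposition \ref{allscales} cannot be imposed at the single scale $\rho=1$.

\begin{proposition}\label{onescale}
Let $\Sigma$ and $a>0$ be as in Theorem \ref{false}. For large $R$, some sum $w$ of indicators of boundedly overlapping unit balls in $B_{2R}$ satisfies {\rm(P2)} and {\rm(P3)}, but has $Q_\Sigma(w)\gtrsim R^a$.
\end{proposition}

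\begin{proof}
Take $v$ from Theorem \ref{false}, and a unit vector $g$ with $\int|Eg|^2v\gtrsim R^a$. By Fubini's theorem, $v(q)\le1$ for each unit lattice cube $q$, every tube has $v$-mass $O(1)$, and $\|v\|_1\lesssim R^{d-1}$. Select each $q$ independently with probability $v(q)$, and let $x_q\in\overline q$ maximize $|Eg|$.

With positive probability, three things happen together. First, $O(R^{d-1})$ cubes are selected, by Markov's inequality. Second, each tube meets $O(\log R)$ of them, by Chernoff's bound applied to $R^{O(1)}$ thicker tubes. Third, the sum of $|Eg(x_q)|^2$ over selected cubes is $\gtrsim R^a$, by Chebyshev's inequality and the bound $|Eg|\lesssim1$.

Place unit balls at the selected points $x_q$, and add the weight of Theorem \ref{main}. The sum satisfies (P2) and (P3), and Lemma \ref{constancy} gives the lower bound.
\end{proof}

\section{Appendix}

\subsection{A Counting Lemma}

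\begin{lemma}[Kraft's inequality]\label{tree}
In a finite rooted tree, suppose that for each leaf the product of the numbers of children of its ancestors is at most $L$. Then there are at most $L$ leaves.
\end{lemma}

\begin{proof}
Walk from the root, choosing a child uniformly at each step. Every leaf is reached with probability at least $1/L$.
\end{proof}

\subsection{Two Facts from Fourier Analysis}

\begin{lemma}[Knapp example]\label{knapp}
If $V$ is a tube of length $r\ge1$ and radius $r^{1/2}$, then $w(V)\lesssim r^{(d-1)/2}Q_{S^{d-1}}(w)$ for every weight $w$.
\end{lemma}

\begin{proof}
Let $x_0$ be the center of $V$. Let $g(\omega)=e^{-2\pi ix_0\cdot\omega}$ on the cap of radius $cr^{-1/2}$ about the direction of $V$, and $g=0$ elsewhere. Then $\|g\|_2^2\sim r^{-(d-1)/2}$, and $|Eg|\gtrsim r^{-(d-1)/2}$ on $V$.
\end{proof}

\begin{lemma}[Local constancy]\label{constancy}
If $S\subset\R^d$ is finite and $w=\sum_{x\in S}\one_{B(x,1)}$, then $\sum_{x\in S}|Eg(x)|^2\lesssim Q_\Sigma(w)\|g\|_2^2$.
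\end{lemma}

\begin{proof}
We have $Eg=Eg*\chi$ for a Schwartz function $\chi$ with $\widehat\chi=1$ on $\Sigma$. By the Cauchy--Schwarz inequality,
\[
|Eg(x)|^2\lesssim\sum_{k\in d^{-1/2}\Z^d}(1+|k|)^{-d-1}\int_{B(x,1)}|Eg(y+k)|^2\,dy .
\]
Sum over $x\in S$, and note that translating $Eg$ amounts to modulating $g$.
\end{proof}

\end{document}
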